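\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\gap}{\sigma^2_{\sf gap}}
\newcommand{\one}{\mathbf{1}}

\title{The Noise Threshold for Learning the Causal Structure\\ of Networked Dynamical Systems with Latent Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how uneven the correlations of the noise driving a linear networked dynamical system (NDS) can be before the graph among its observed nodes is lost. Santos, Rente, Seabra and Moura proved that lag-covariance features separate connected from disconnected pairs when the normalized oscillation of these correlations is at most $a(1-\rho^2)/(2\rho(1+\rho^2))$, where $a$ is the least nonzero weight and $\rho$ is the spectral radius. That tolerance vanishes as $\rho\to1$. We prove separability up to a constant multiple of
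\[
\kappa_\star=\frac{a(1-\rho)}{\rho}+a\theta+\frac{a^2}{1+\log^+\min\{a/(1-\rho),\,1/a\}},
\]
where $\theta\ge0$ is the least self-weight. This quantity stays away from zero as $\rho\to1$, whatever the size of the network. For $a\le\rho/20$ and $\theta\le\rho/2$ we also prove a matching converse, logarithm included: at a larger constant multiple of $\kappa_\star$, a connected pair and a disconnected pair can generate time series with exactly the same law.
\end{abstract}

\section{Introduction}

In a Networked Dynamical System (NDS), each node updates its state from the states of its neighbors and a random input. Causal inference seeks the graph of these interactions from recorded activity. Two obstacles commonly occur together: $i)$ \emph{Latent nodes}, whose activity is never recorded; and $ii)$ \emph{Colored noise}, that is, inputs correlated across nodes. Either can make two disconnected nodes look coupled.

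Santos, Rente, Seabra and Moura~\cite{Santos} showed that the graph survives both obstacles if the noise correlations are nearly equal across pairs. Let $\kappa$ be the range of the off-diagonal noise covariances, divided by the gap between the noise variance and the largest of them. Their main result (Theorem~2 in~\cite{Santos}) gives linear separability of lag-covariance features when
\begin{equation}\label{eq:old}
\kappa\le\frac{a(1-\rho^2)}{2\rho(1+\rho^2)}.
\end{equation}
The right side tends to zero as the system approaches criticality, $\rho\to1$. This leaves open whether structural information really becomes fragile in that regime.

We show that it does not, and we find the true order of the tolerance. There are two contributions: $i)$ under the same structural assumptions, the features are separable under a weaker condition, which doubles~\eqref{eq:old} for every $\rho$ and improves it by an unbounded factor as $\rho\to1$ (Theorem~\ref{th:main}); $ii)$ no estimator, linear or not, can improve the new condition by more than an absolute constant, provided $a\le\rho/20$ and $\theta\le\rho/2$ (Theorem~\ref{th:converse}).

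\section{Related Work}

For isotropic noise, Chen, Wang and Shen~\cite{Chen} recover the observed block of a symmetric interaction matrix from the difference $\widehat R_1-\widehat R_3$ of lag covariances. Vu, Lokhov and Vuffray~\cite{Vu} give finite-sample guarantees for the family $\widehat R_k-\widehat R_{k+2}$, also for isotropic noise. Reference~\cite{Machado} introduced the feature based formulation used here. The recent reference~\cite{Powers} proves structural consistency of covariance powers for partially observed Mat\'ern fields with uncorrelated inputs.

For correlated noise, reference~\cite{Veedu} treats sparse networks with correlations of a particular form. The closest work is~\cite{Santos} and its companion~\cite{ICASSP}. To our knowledge, \eqref{eq:old} is the best previous condition for this model. Theorem~\ref{th:error} below extends their error formula to a family of estimators. The gain comes from cancellations within that family, combined with a classical smoothing estimate for lazy Markov operators that goes back to Foguel and Weiss~\cite{FW} (see the survey~\cite{Leka}).

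On the negative side, Hayden, Yuan and Gon\c{c}alves~\cite{Hayden} show that networks with noise on all states are not identifiable in general, and Gill and Li~\cite{Gill} characterize deterministic systems with identical outputs. Neither addresses how little noise heterogeneity can conceal an edge of a symmetric nonnegative network. Our converse uses three standard tools: signed two-fold lifts of graphs~\cite{BL}, scalar spectral factorization, and the freedom to alter a noise covariance without altering the output spectrum~\cite{Anderson}.

\section{Problem Formulation}

We consider the linear NDS
\begin{equation}\label{eq:model}
\mathbf y(n+1)=A\mathbf y(n)+\mathbf x(n+1)
\end{equation}
on $N$ nodes, with i.i.d.\ centered inputs of covariance $\Sigma_x$. Only the nodes in a set $S$ are observed, and the target is the off-diagonal support of the block $A_S$. The following assumptions are those of Theorem~2 in~\cite{Santos}.

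\begin{assumption}[Stability]
$A$ is symmetric and nonnegative, and $A\one=\rho\one$ with $0<\rho<1$.
\end{assumption}
\begin{assumption}[Homogeneity]
All diagonal entries of $\Sigma_x$ equal $\sigma^2$.
\end{assumption}
\begin{assumption}[Distinguishability]
$\gap:=\sigma^2-\max_{i\ne j}[\Sigma_x]_{ij}>0$.
\end{assumption}

We say that the NDS has \emph{type} $(\rho,a,\theta)$ if these assumptions hold, every nonzero entry of $A$ is at least $a>0$, and every diagonal entry is at least $\theta\ge0$. The choice $\theta=0$ is always allowed. A positive diagonal entry is at least $a$, so only $\theta=0$ and $\theta\ge a$ are of interest. With $\log^+=\max\{\log,0\}$, put
\begin{gather*}
\kappa=\frac{\max_{i\ne j}[\Sigma_x]_{ij}-\min_{i\ne j}[\Sigma_x]_{ij}}{\gap},\\
Y=\min\Big\{\frac a{1-\rho},\frac1a\Big\},\qquad \Lambda=1+\log^+Y,\qquad
\kappa_\star=\frac{a(1-\rho)}\rho+a\theta+\frac{a^2}\Lambda .
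\end{gather*}

For $k\ge0$ let $\widehat R_k(n)=\frac1n\sum_{\ell<n}\mathbf y(\ell+k)\mathbf y(\ell)^\top$ and $\widehat R_{-k}=\widehat R_k^\top$. By the ergodic theorem,
\begin{equation}\label{eq:limit}
\widehat R_k(n)\longrightarrow R_k=A^k\sum_{t\ge0}A^t\Sigma_xA^t\qquad(k\ge0)
\end{equation}
in probability. Our positive results use nothing else about the law of the inputs. The \emph{feature} of a pair $i\ne j$ in $S$ is the vector $\big([\widehat R_k(n)]_{ij}\big)_{|k|\le k_{\max}}$. Features are \emph{centered} by subtracting their average over the pairs.

\begin{definition}[Structural Consistency, after~\cite{Machado}]
A matrix $\mathcal G^{(n)}$ computed from the observed series is structurally consistent if, for some $\tau$, with probability tending to one (w.h.p.), the pairs $i\neq j$ with $\mathcal G^{(n)}_{ij}>\tau$ are exactly those with $A_{ij}>0$.
\end{definition}

If a linear combination of the $[\widehat R_k(n)]_S$ is structurally consistent, its coefficients are the normal of an affine hyperplane that separates the features w.h.p. We call the centered features \emph{stable} if the separating hyperplane can be kept fixed when any common offset $\beta\one\one^\top$ is added to $\Sigma_x$.

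Throughout, $\|\cdot\|$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry.

\section{Symmetrized Estimators: Error Characterization}

Given a real polynomial $h$, write $f(\lambda)=(1-\lambda^2)h(\lambda)=\sum_kf_k\lambda^k$ and define
\[
\mathcal G_h^{(n)}=\frac12\sum_kf_k\big[\widehat R_k(n)+\widehat R_{-k}(n)\big]_S .
\]
Let $\beta\gap$ be the midpoint of the range of the off-diagonal entries of $\Sigma_x$. Then
\begin{equation}\label{eq:decomp}
\Sigma_x/\gap=I+\beta\one\one^\top+E,\qquad \|E\|_{\max}=\kappa/2 .
\end{equation}
Indeed, the diagonal entries of $E$ equal $\kappa/2$, and the others lie in $[-\kappa/2,\kappa/2]$.

For a power series $M(\lambda,\mu)=\sum c_{jk}\lambda^j\mu^k$ converging for $|\lambda|,|\mu|<1$, set $M[E]=\sum c_{jk}A^jEA^k$. Let $\Gamma(M)$ be the operator norm of $E\mapsto M[E]$ with respect to $\|\cdot\|_{\max}$.

\begin{theorem}[Error Characterization]\label{th:error}
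Under Assumptions 1--3, in probability,
\[
\frac{\mathcal G_h^{(n)}}{\gap}\longrightarrow\big[h(A)+\beta h(\rho)\one\one^\top+M_h[E]\big]_S,
\qquad M_h(\lambda,\mu)=\frac{f(\lambda)+f(\mu)}{2(1-\lambda\mu)}.
\]
If the off-diagonal entries of $h(A)-A$ are at most $b$ in absolute value, then the limit at any connected pair exceeds the limit at any disconnected pair by at least
\begin{equation}\label{eq:margin}
a-2b-\kappa\,\Gamma(M_h).
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:limit}, $\mathcal G_h^{(n)}$ tends to the $S$-block of $\frac12(f(A)R_0+R_0f(A))$. Insert~\eqref{eq:decomp}. The three terms contribute $f(A)(I-A^2)^{-1}=h(A)$, then $\beta f(\rho)(1-\rho^2)^{-1}\one\one^\top$, and finally $M_h[E]$. The second contribution is the same for all pairs, and the entries of the third are at most $\Gamma(M_h)\kappa/2$ in absolute value.
\end{proof}

The factor $1-\rho^2$ in~\eqref{eq:old} comes from the denominator $1-\lambda\mu$. We will choose $h$ so that, up to a multiple of this denominator, the numerator nearly annihilates the slow modes of the network.

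\section{Identifiability up to Criticality}

We first record three properties.

\medskip\noindent\textbf{Property 1. [Products]} $\Gamma$ is subadditive and submultiplicative, and $\Gamma(u(\lambda)v(\mu))\le\|u(A)\|\,\|v(A)\|$. The last bound follows from the symmetry of $A$ and $\|XEZ^\top\|_{\max}\le\|X\|\,\|Z\|\,\|E\|_{\max}$.

\medskip\noindent\textbf{Property 2. [Smoothing]} Let $B$ be nonnegative, with row sums at most $1$ and diagonal entries at least $\delta\in(0,1)$. For $k\ge1$ and $t\ge0$,
\begin{equation}\label{eq:smooth}
\|(I-B)^kB^t\|\le\min\Big\{2^k,\Big(\frac k{\delta(t+1)}\Big)^{k/2}\Big\},
\qquad \sum_{t\ge0}\|(I-B)^2B^t\|^2\le\frac{16}\delta .
\end{equation}
To see this, write $B=\delta I+(1-\delta)B'$ with $\|B'\|\le1$, and let $b_t$ be the Binomial$(t,1-\delta)$ mass function. Then $(I-B)B^t=(1-\delta)\sum_j(b_t(j)-b_t(j-1))B'^j$, and
\[
b_t(j)-b_t(j-1)=b_{t+1}(j)\,\frac{(t+1)(1-\delta)-j}{(t+1)\delta(1-\delta)} .
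\]
Cauchy--Schwarz gives $\|(I-B)B^t\|\le(\delta(t+1))^{-1/2}$. For general $k$, use $k$ factors $(I-B)B^{\lfloor t/k\rfloor}$. The sum in~\eqref{eq:smooth} is at most $\delta^{-1}\int_0^\infty\min\{16,4/x^2\}\,dx=16/\delta$.

\medskip\noindent\textbf{Property 3. [Two-step return]} By symmetry, $[A^2]_{ii}=\sum_jA_{ij}^2\ge a\rho$. Thus Property~2 applies to $A^2$ even when $A$ has no self-loops.

\begin{theorem}[Linear Separability \& Stability]\label{th:main}
For an NDS of type $(\rho,a,\theta)$, with any $N$ and any $S$, the estimator $\mathcal G_h^{(n)}$ is structurally consistent in each of the following cases:
\[
\begin{array}{rll}
i)&\kappa<\dfrac{a(1-\rho^2)}{\rho(1+\rho^2)},&h(\lambda)=\lambda;\\[3mm]
ii)&\theta>0\ \text{ and }\ \kappa\le\dfrac{a\theta}{40},\quad&h(\lambda)=\lambda-2;\\[3mm]
iii)&\kappa\le\dfrac{a^2}{200\Lambda},&h(\lambda)=\lambda+\lambda^{2m+1}(1-\lambda^2),\quad m=\lceil2/a\rceil .
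\end{array}
\]
In each case the centered features are separable w.h.p.\ and stable, provided $k_{\max}\ge3$ in cases $i)$ and $ii)$, and $k_{\max}\ge2m+5$ in case $iii)$. At least one case applies whenever $\kappa\le\kappa_\star/241$.
\end{theorem}

\begin{proof}
We show that~\eqref{eq:margin} is positive. Write $w=\lambda\mu$.

\emph{Case $i)$.} Here $b=0$, and $\Gamma(M_h)\le(\rho+\rho^3)/(1-\rho^2)$ by Property~1.

\emph{Case $ii)$.} Again $b=0$, since $h(A)-A=-2I$. For $f=-2+\lambda+2\lambda^2-\lambda^3$, expansion verifies the identity
\[
M_h=-1-\lambda-\mu+\lambda^2+w+\mu^2-\frac{\lambda+\mu}2\,w
-\Big(1+\frac{\lambda+\mu}2\Big)\frac{(1-\lambda)^2(1-\mu)^2}{1-w}.
\]
Expand $1/(1-w)=\sum_t\lambda^t\mu^t$ and apply Properties~1 and~2:
\[
\Gamma(M_h)\le7+2\sum_t\|(I-A)^2A^t\|^2\le7+\frac{32}\theta\le\frac{39}\theta .
\]
Hence~\eqref{eq:margin} is at least $a/40$.

\emph{Case $iii)$.} Entries are bounded by the spectral norm, so we may take
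\[
b=\max_{0\le x\le1}x^m(1-x)\le\frac1{em}\le\frac a{2e}.
\]
Split $h=h_0-h_1$, with $h_0=2\lambda-\lambda^3$ and $h_1=\lambda(1-\lambda^2)(1-\lambda^{2m})$. Put $B=A^2$ and $\delta=a\rho$. For $h_0$ we have $f=2\lambda-3\lambda^3+\lambda^5$ and the identity
\[
M_{h_0}=\frac{\lambda+\mu}2\Big[1+4w+w^2+w^3-(\lambda^2+\mu^2)(1+2w)+\frac{(1-\lambda^2)^2(1-\mu^2)^2}{1-w}\Big].
\]
Since $\|(I-B)^2A^t\|\le\|(I-B)^2B^{\lfloor t/2\rfloor}\|$, Properties 1--3 give
$\Gamma(M_{h_0})\le\rho(13+32/\delta)\le45/a$.

For $h_1$, grouping the terms $t=2j$ and $t=2j+1$ gives
\[
\Gamma(M_{h_1})\le2\rho\sum_{j\ge0}\rho^{2j}u_j,\qquad u_j=\|(I-B)^2(I-B^m)B^j\| .
\]
Let $x_j=\delta(j+1)$. Using either $\|I-B^m\|\le2$ or $I-B^m=(I-B)\sum_{l<m}B^l$ in~\eqref{eq:smooth}, we get
\[
u_j\le\min\{8,\ 4/x_j,\ 6m\,x_j^{-3/2}\}.
\]
We bound the sum in two ways. First, comparison with an integral, split at $x=9m^2$, gives
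\[
\delta\sum_ju_j\le8+4\log(18m^2)\le8+4\log(162/a^2).
\]
Second, let $X=\delta/(1-\rho^2)$, so that $2X\le a/(1-\rho)$. In $\delta\sum_j\rho^{2j}u_j$, the terms with $x_j\le X$ contribute at most $4+4\log^+(2X)$, and the others at most $(4\delta/X)\sum_j\rho^{2j}=4$. As $\log162<5.1$, the better of the two bounds yields
\[
\Gamma(M_{h_1})\le\frac2a\big(8+4(5.1+2\log^+Y)\big)\le\frac{57+16\log^+Y}a .
\]
Thus $\Gamma(M_h)\le102\Lambda/a$, and~\eqref{eq:margin} is at least $a(1-1/e-0.51)>a/10$.

Separability follows, and centering preserves it. Adding $\beta'\one\one^\top$ to $\Sigma_x$ leaves $\kappa$ unchanged and adds $\beta'\rho^{|k|}/(1-\rho^2)$ to every entry of $R_k$. The limits of the centered features therefore do not move, which proves stability. Finally, suppose all three cases fail. Then $\kappa>a(1-\rho)/\rho$, $40\kappa\ge a\theta$ and $200\kappa>a^2/\Lambda$, whence $241\kappa>\kappa_\star$.
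\end{proof}

\begin{remark}[Scope]
The bound in case $i)$ holds equally for $\widehat R_1-\widehat R_3$ without symmetrization, so that case contains~\eqref{eq:old} with the same lags. Cases $i)$ and $ii)$ use $a$ only as a lower bound on the weights of observed edges. The estimator in case $ii)$ is the symmetric part of $-2\widehat R_0+\widehat R_1+2\widehat R_2-\widehat R_3$ and has no tuning parameter. For the Laplacian rule used in~\cite{Santos}, with edge weights $\alpha/d_{\max}$ and $\alpha<\rho$, it tolerates $\kappa\le\alpha(\rho-\alpha)/(40d_{\max})$.
\end{remark}

\begin{remark}[Exogenous interventions]
As observed in~\cite{Santos}, injecting independent isotropic noise increases $\gap$ by the injected variance. The variance demanded by~\eqref{eq:old} grows like $1/(1-\rho)$. By Theorem~\ref{th:main}, $241/\kappa_\star$ times the range of the off-diagonal covariances suffices, and this stays bounded as $\rho\to1$.
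\end{remark}

\section{Indistinguishable Networks}

We now prepare the converse. The first tool reduces the law of an observed pair to one scalar spectral density. For a function $g$, write $g^*(z)=g(1/z)$.

Take a finite set of \emph{classes} $k$ with sizes $n_k$, where $n_0=1$ and, of any two sizes, one divides the other. Let $U,V$ be symmetric matrices indexed by classes, with $|V_{kl}|\le U_{kl}$ and
\begin{equation}\label{eq:rows}
\sum_lU_{kl}\max\{1,n_l/n_k\}=\rho\quad\text{for all }k .
\end{equation}
Create nodes $(k,u,s)$ with $u\in\mathbb Z/n_k\mathbb Z$ and $s=\pm1$. Give the pair $(k,u,s),(l,v,s')$ the weight $(U_{kl}+ss'V_{kl})/2$ if $u\equiv v$ modulo $\min\{n_k,n_l\}$, and weight zero otherwise. This matrix satisfies Assumption~1. We observe the two nodes of class $0$, whose edge has weight $(U_{00}-V_{00})/2$. Put
\[
Q_{kl}=V_{kl}\max\{1,n_l/n_k\},\qquad D={\sf diag}(1/n_k),\qquad H(z)=e_0^\top(I-zQ)^{-1}.
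\]

\noindent\textbf{Property 4. [Lifting]} Let $F$ be symmetric, with $D+F\succeq0$, $\|F\|_{\max}\le1/2$, and $F_{kk}=0$ whenever $n_k=1$. Then there is a Gaussian noise satisfying Assumptions 2 and 3, with unit variances and off-diagonal covariances bounded in absolute value by $\|F\|_{\max}$, for which the stationary law of the observed pair depends only on $U$, the sizes, and
\[
\Phi=H(D+F)H^{*\top}.
\]

\begin{proof}
Let the covariance of the inputs at $(k,u,s)$ and $(l,v,s')$ be
\[
\one_{\{(k,u,s)=(l,v,s')\}}+\frac{ss'}2F_{kl}-\one_{\{k=l,\,s=s'\}}\frac{F_{kk}}2\,\frac{n_k\one_{\{u=v\}}-1}{n_k-1},
\]
omitting the last term if $n_k=1$. Its entries are as claimed. Vectors supported on one set $\{(k,\cdot,s)\}$ and summing to zero are eigenvectors, with eigenvalue at least $1-|F_{kk}|>0$. Their orthogonal complement is spanned by the functionals
\[
x_k^\pm=\frac1{\sqrt2\,n_k}\sum_u(x_{k,u,+}\pm x_{k,u,-}).
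\]
The vectors $x^+$ and $x^-$ have covariances $D$ and $D+F$, and zero cross-covariance. So the matrix is positive semidefinite.

The corresponding averages $y^\pm$ of the state obey closed recursions driven by $x^\pm$. The matrix for $y^+$ is $(U_{kl}\max\{1,n_l/n_k\})$, and the matrix for $y^-$ is $Q$. The observed pair is $(y_0^+\pm y_0^-)/\sqrt2$. Here $y_0^+$ and $y_0^-$ are independent Gaussian processes, and $y_0^-$ has spectral density $\Phi$ on $|z|=1$.
\end{proof}

\noindent\textbf{Property 5. [Factorization]} Let $W=W^*$ be analytic near $\{1/r\le|z|\le r\}$ and real on $|z|=1$, with $|W-1|\le\delta\le1/2$ on this annulus. Then $W=ff^*$, where $f$ has real coefficients and is analytic and zero-free on $|z|\le r$, with $|f|\le3$. Moreover $|\log f|\le2\delta/(1-r'/r)$ on $|z|\le r'<r$.

\begin{proof}
The Laurent coefficients of $\log W$ are real, with $c_j=c_{-j}$ and $|c_j|\le2\delta r^{-|j|}$. Take $f=\exp(c_0/2+\sum_{j\ge1}c_jz^j)$. We have $1/2\le|f|^2\le3/2$ on the unit circle, hence on the unit disc. For $1\le|z|\le r$ use $f=W/f^*$.
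\end{proof}

\noindent\textbf{Example: two classes.} Let $a\le\rho/20$. Take $n_1=\lfloor\rho/(4a)\rfloor$, $p=n_1a\in[\rho/5,\rho/4]$ and $u=\rho-p$. Set $U_{00}=u$, $U_{11}=\rho-a$ and $U_{01}=V_{01}=a$. Two choices of the diagonal of $V$ give
\[
Q_1=\begin{pmatrix}u-2a&p\\a&u\end{pmatrix},\qquad
Q_2=\begin{pmatrix}u&p\\a&u-2a\end{pmatrix}.
\]
Both networks have nonzero weights at least $a$ and self-weights at least $\rho/2$. The observed edge has weight $a$ in the first and is absent in the second. The matrix $T=\left(\begin{smallmatrix}1&0\\t&1\end{smallmatrix}\right)$, with $t=2a/p$, satisfies $Q_1T=TQ_2$ and $e_0^\top T=e_0^\top$. Therefore
\[
F_1=TDT^\top-D=\begin{pmatrix}0&t\\t&t^2\end{pmatrix},\qquad F_2=0
\]
give $\Phi_1=\Phi_2$, with $\|F_i\|_{\max}\le10a/\rho\le1/2$.\hfill$\square$

\section{Impossibility beyond the Threshold}

The example hides an edge using correlations of order $a/\rho$. To reach $\kappa_\star$, we spread much weaker correlations along a deep latent tree. When self-loops may be absent, we gain a further logarithm by sharing the task among many frequency scales.

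\begin{theorem}[Impossibility]\label{th:converse}
There is an absolute constant $C$ with the following property. Let $0<\rho<1$, $0<a\le\rho/20$ and $\theta\in\{0\}\cup[a,\rho/2]$. There is a finite Gaussian NDS of type $(\rho,a,\theta)$ with $\kappa\le C\kappa_\star$ and with nodes $S=\{1,2,3,4\}$ such that $A_{12}=a$ and $A_{34}=0$, while the stationary processes $(y_1,y_2)$ and $(y_3,y_4)$ are independent and have the same law.

Consequently, no estimator is structurally consistent for all NDS of this type with $\kappa\le C\kappa_\star$.
\end{theorem}

\begin{proof}
For the last claim, exchange the labels $(1,2)$ and $(3,4)$. The observed law is unchanged, yet consistency would require $\mathcal G_{12}^{(n)}>\mathcal G_{34}^{(n)}$ w.h.p.\ in one system and the reverse in the other.

For the first claim, we build two lifted systems $i=1,2$ of the required type. They will have the same $U$ and sizes, observed edge weights $a$ and $0$, and
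\begin{equation}\label{eq:goal}
\Phi_1=\Phi_2,\qquad \|F_i\|_{\max}\le\min\{C\kappa_\star,1/2\}.
\end{equation}
By Property~4, their independent disjoint union then has the stated laws, and $\kappa\le4\max_i\|F_i\|_{\max}$.

Below, $c$, $C$ and the constants in $O(\cdot)$ are absolute. Let $\varepsilon=1-\rho+\theta+a$, and let $\varepsilon_0$ be a sufficiently small absolute constant. If $\varepsilon\ge\varepsilon_0$, then $\kappa_\star\ge ca/\rho$ (use $\Lambda\le1/a$), and the example proves~\eqref{eq:goal}. Assume from now on that $\varepsilon<\varepsilon_0$.

Call the parameters \emph{resonant} if $\theta=0$ and $Y\ge4^{20}$. Put $L=\lfloor\frac1{20}\log_4Y\rfloor$ in that case and $L=1$ otherwise. Let $\eta_\ell=4^{-\ell}$ for $1\le\ell\le L$, and $\eta=\eta_L$. Then
\begin{equation}\label{eq:params}
\varepsilon\le2\eta^{20},\qquad1-\rho+\theta\le16\varepsilon\eta^2,\qquad a\varepsilon/L\le C\kappa_\star .
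\end{equation}
In the resonant case this follows from $a\le\eta^{20}$, $1-\rho\le a\eta^{20}$ and $\Lambda\le CL$. Otherwise $\eta=1/4$, and either $\theta\ge a$ or $\Lambda\le C$. In particular, $\varepsilon\eta^{-10}\le\sqrt{2\varepsilon_0}$ is as small as we wish. Note also that $L\le1/\eta$.

\medskip\noindent\emph{Step 1: Two mirror-image networks.}
Define
\[
d=\Big\lfloor\frac{\rho-\theta}a\Big\rfloor-1,\quad q=\frac{\rho-\theta}{d+1}\in[a,2a],\quad p=dq,\quad\tilde p=\lfloor d/2\rfloor q,\quad\nu=\frac{\tilde p}p\in\Big[\frac13,\frac12\Big].
\]
Then $p+q+\theta=\rho$ and $\theta+q\le1-p\le2\varepsilon$. The \emph{chain} consists of classes $0,\dots,K$, with $K$ large. Set $p_1=p_K=\tilde p$, and $p_k=p$ for $1<k<K$. Take
\[
n_k=n_{k-1}p_k/q,\qquad U_{k-1,k}=V_{k-1,k}=q,\qquad V_{kk}=\theta\quad(0<k<K).
\]
Thus $Q_{k-1,k}=p_k$ and $Q_{k,k-1}=q$. Let $v_1=\theta$, $v_2=\theta+2a$ and $U_{00}=v_2$. In system $i$ set $V_{00}=v_i$ and $V_{KK}=v_{3-i}$.

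Let $\alpha_\ell=1-\eta_\ell$ and $\alpha_\ell'=1-2\eta_\ell$. In the resonant case, each $\ell$ contributes four \emph{resonators} $m$. Two lie in a set $\mathcal M_1$ and have $\lambda_m=-\sqrt{\alpha_\ell},\ \sqrt{\alpha'_\ell}$. Two lie in a set $\mathcal M_2$ and have $\lambda_m=\sqrt{\alpha_\ell},\ -\sqrt{\alpha_\ell'}$. Their couplings are
\[
\gamma_m=\big(a|\lambda_m|^3/(L\eta_\ell)\big)^{1/2}.
\]
In the non-resonant case both sets are empty. The $\lambda_m$ are at least $\eta/2$ apart, and by~\eqref{eq:params},
\[
2^{-1/2}\le|\lambda_m|\le1-\eta/2,\qquad\gamma_m\ge2a,\qquad\sum\gamma_m^2\le4a/\eta,\qquad\sum\gamma_m\le\eta/8 .
\]
Each resonator gives a \emph{near} class of size $1$ linked to class $0$, and a \emph{far} class of size $n_K$ linked to class $K$. Both have diagonal $V$-entry $\lambda_m$, and both links have $U$-entry $\gamma_m$. In system $i$, a link has $V$-entry $\gamma_m$ for the near classes of $\mathcal M_i$ and the far classes of $\mathcal M_{3-i}$, and $V$-entry $0$ otherwise.

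Finally, add a class $\circ$ of size $1$, linked only to class $0$, with zero row in $V$. Choose $U_{0\circ}$ and all $U_{kk}$, $k\ne0$, to satisfy~\eqref{eq:rows}. All other entries are zero. Then:
\begin{itemize}
\item $U_{kk}=\theta$ for $1\le k\le K-2$;
\item $U_{0\circ}$, $U_{\circ\circ}$, $U_{K-1,K-1}$ and $U_{KK}$ exceed $1/3$, while their $V$-entries are $O(\varepsilon)$;
\item on resonator classes, $U_{mm}-|V_{mm}|=\rho-\gamma_m-|\lambda_m|\ge2a$.
\end{itemize}
So all nonzero weights are at least $a$, all self-weights are at least $\theta$, and the observed edge weights are $a$ and $0$.

Discard from $Q_i$ the classes not linked to the chain through $V$. They do not affect $\Phi_i$, and $F_i$ will vanish on them. The symmetric matrices $J_i=D^{-1/2}Q_iD^{1/2}$ have chain couplings $\sqrt{p_kq}$, and reversing the chain turns $J_1$ into $J_2$. Hence
\begin{equation}\label{eq:iso}
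\det(I-zQ_1)=\det(I-zQ_2)=:\chi(z).
\end{equation}

\noindent\emph{Step 2: Transfer functions.}
Let $s_i(z)=v_iz+\sum_{m\in\mathcal M_i}\gamma_m^2z^2/(1-\lambda_mz)$. Along the chain, the equation $H^i(I-zQ_i)=e_0^\top$ gives $H^i_k=\xi_kH^i_{k-1}$, where
\begin{equation}\label{eq:cf}
H_0^i=\frac1{1-s_i-qz\xi_1},\qquad
\xi_k=\frac{p_kz}{1-\theta z-qz\xi_{k+1}}\quad(k<K),\qquad
\xi_K=\frac{\tilde pz}{1-s_{3-i}} .
\end{equation}
For $|z|\le3/2$, the map $x\mapsto pz/(1-\theta z-qzx)$ is a contraction of the disc $|x|\le2$, uniformly in $z$. Its fixed point $\xi(z)$ is analytic, real for real $z$, and satisfies
\begin{equation}\label{eq:psi}
\psi(z):=\xi(z)/z=p+\theta\xi+q\xi^2,\qquad|\psi-1|\le10\varepsilon .
\end{equation}
It is injective, with left inverse $\zeta(x)=x/(p+\theta x+qx^2)$.

Put $r_j=1+20j\varepsilon$, $\mathbb D_j=\{|z|\le r_j\}$ and $\mathbb A_j=\{1/r_j\le|z|\le r_j\}$ for $j\le4$. For $j\le3$, both $\xi$ and $\zeta$ map $\mathbb D_j$ into the interior of $\mathbb D_{j+1}$. On the larger disc $\mathbb D=\{|z|\le1+\eta/4\}$ we have $|1-\lambda_mz|\ge\eta/4$, so
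\[
|s_i|\le C\varepsilon\eta^{-2},\qquad|s_2-s_1|\le Ca\eta^{-2}.
\]
In particular $|\xi_K|\le2$ there. As $K\to\infty$ with $k\ge1$ fixed, uniformly on $\mathbb D$,
\begin{equation}\label{eq:conv}
H_0^i\to G_i:=\frac1{1-s_i-\nu qz\xi},\qquad H_k^i\to\nu G_i\xi^k .
\end{equation}
Both $H_0^i$ and $G_i$ equal $1+O(\varepsilon\eta^{-2})$ on $\mathbb D$.

The limits~\eqref{eq:conv} also hold at the points $z_m=1/\lambda_m$, $m\in\mathcal M_1$. There $|z_m|\le\sqrt2$, $s_1$ has a pole, and $s_2=O(\varepsilon\eta^{-2})$. So in system~1 we have $|\xi_K|\le2$ and $H_k^1=G_1=0$ along the chain. In system~2 we have $\xi_K=0$, and $G_2$ is finite and nonzero.

Define ${\sf S}[g](z)=(zg(z)-z^{-1}g(1/z))/(z-z^{-1})$. The resolvent identity for $J_i$ gives
\begin{equation}\label{eq:phi}
\Phi_i={\sf S}[H_0^i]+H^iF_iH^{i*\top}.
\end{equation}

\noindent\emph{Step 3: The discrepancy to be concealed.}
For $z=|z|e^{{\rm i}\omega}\in\mathbb A_4$ write $\varsigma=|\sin\omega|$. We claim that $\Delta={\sf S}[G_2-G_1]$ satisfies
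\begin{equation}\label{eq:delta}
|\Delta|\le\frac{Ca}{L(\eta+\varsigma)^3}\quad\text{on }\mathbb A_4 .
\end{equation}
Since ${\sf S}[g]$ is a divided difference of $zg$, Cauchy's estimate gives $|{\sf S}[g]|\le C\eta^{-1}\sup_{\mathbb D}|g|$ on $\mathbb A_4$. From $G_2-G_1=G_1G_2(s_2-s_1)$ we obtain
\[
\Delta={\sf S}[s_2-s_1]+O(a\varepsilon\eta^{-5}),
\]
and the last term is $O(a/L)$. In the non-resonant case ${\sf S}[s_2-s_1]=2a(z+1/z)$, which proves the claim. In the resonant case, partial fractions and the choice of $\gamma_m$ give
\[
s_2-s_1=\frac{2a}L\sum_\ell\frac z{P_\ell},\qquad
{\sf S}\Big[\frac z{P_\ell}\Big]=\frac{(1-\alpha_\ell\alpha_\ell')(z+1/z)}{P_\ell P_\ell^*},\qquad
P_\ell=(1-\alpha_\ell z^2)(1-\alpha'_\ell z^2).
\]
Within distance $O(\varepsilon)$ of $e^{{\rm i}\omega}$, each of the four factors of $P_\ell P_\ell^*$ has modulus comparable to $\eta_\ell+\varsigma$. Summing geometric series gives $\sum_\ell\eta_\ell(\eta_\ell+\varsigma)^{-4}\le C(\eta+\varsigma)^{-3}$, which proves~\eqref{eq:delta}.

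\medskip\noindent\emph{Step 4: The spectrum that latent noise can supply.}
Let
\[
T_\ell=16^\ell\lceil1/\varepsilon\rceil,\qquad g_\ell=\frac{\sqrt{\eta_\ell}}{1-\alpha_\ell z^2},\qquad
\Omega=\sum_{\ell=1}^L\ \sum_{T_\ell\le t<2T_\ell}g_\ell g_\ell^*(\xi\xi^*)^t .
\]
We claim that
\begin{equation}\label{eq:omega}
|\Omega|\ge\frac c{\varepsilon(\eta+\varsigma)^3}\quad\text{on }\mathbb A_4 .
\end{equation}
On the unit circle every term is positive. There, by~\eqref{eq:psi} and~\eqref{eq:params},
\[
|\xi|\ge{\rm Re}\,\psi=p+\theta\cos\omega+q\cos2\omega+O(\varepsilon^2)\ge1-C\varepsilon(\eta+\varsigma)^2 .
\]
Choose $\ell$ with $\eta_\ell\le\eta+\varsigma\le5\eta_\ell$. Each of the $T_\ell$ terms with this $\ell$ is at least $c/\eta_\ell$, which gives~\eqref{eq:omega} on the circle.

Off the circle, note that $\xi\xi^*=\psi\psi^*$, and that $(\log\psi)'=O(\varepsilon)$ on $\mathbb D_4$ by~\eqref{eq:psi} and Cauchy's estimate. Moving from $e^{{\rm i}\omega}$ to $z$ therefore multiplies each term by
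\[
\exp\big(O(\varepsilon/\eta+T_L\varepsilon^2)\big)=1+O(\varepsilon\eta^{-2}).
\]
Hence $|\Omega(z)|\ge\Omega(e^{{\rm i}\omega})/2$, as needed.

\medskip\noindent\emph{Step 5: Approximate matching.}
By~\eqref{eq:delta} and~\eqref{eq:omega}, we can take $\phi=Ca\varepsilon/L$ so that $|\Delta/(\phi\Omega)|\le1/4$ on $\mathbb A_4$. Property~5 gives $f_1$, with $|f_1|\le3$ on $\mathbb D_4$, such that
\[
f_1f_1^*=\frac{G_2G_2^*+\Delta/(\phi\Omega)}{G_1G_1^*}.
\]
With $f_2=1$, the function
\begin{equation}\label{eq:common}
{\sf S}[G_i]+\phi\,\Omega\,G_iG_i^*f_if_i^*
\end{equation}
is then the same for $i=1$ and $i=2$.

To realize it, fix $i$ and expand $(g_\ell f_i)(\zeta(x))=\sum_{j\ge0}c_{\ell j}x^j$ on $\mathbb D_3$. The coefficients are real. By Parseval's identity on $|x|=r_3$,
\begin{equation}\label{eq:parseval}
\sum_jc_{\ell j}^2r_3^{2j}\le C\int_0^{2\pi}\frac{\eta_\ell\,d\omega}{(\eta_\ell+|\sin\omega|)^2}\le C .
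\end{equation}
For a cutoff $j_0$, let $b^{\ell,t}$ have entry $\nu^{-1}\sqrt\phi\,c_{\ell j}$ at chain class $t+j$, for $0\le j\le j_0$, and zeros elsewhere. Set
\[
F_i=\sum_\ell\sum_{T_\ell\le t<2T_\ell}b^{\ell,t}(b^{\ell,t})^\top\succeq0 .
\]
We bound its diagonal entry at class $k$, which vanishes if $k<T_1$. Let $\ell_0$ be the largest index with $T_{\ell_0}\le k$. Larger indices contribute nothing, and $\ell_0$ contributes at most $C\phi$ by~\eqref{eq:parseval}. For $\ell<\ell_0$ only $j\ge T_\ell$ occurs, so the contribution is at most $C\phi r_3^{-2T_\ell}\le C\phi\exp(-16^\ell)$. Therefore
\begin{equation}\label{eq:size}
\|F_i\|_{\max}\le C\phi,\quad\text{uniformly in }j_0\text{ and }K .
\end{equation}

By~\eqref{eq:conv} and~\eqref{eq:phi}, $\Phi_i$ has a limit $\varphi_i$ as $K\to\infty$, uniformly on $\mathbb A_2$ and at each $z_m$. As $j_0\to\infty$, $\varphi_i$ tends to~\eqref{eq:common} uniformly on $\mathbb A_2$. Given $\delta>0$, to be chosen last, fix $j_0$ so that $|\varphi_2-\varphi_1|<\delta$ on $\mathbb A_2$. The remaining steps turn this into exact equality for a finite $K$.

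\medskip\noindent\emph{Step 6: Exact matching at the points $z_m$.}
This step is void in the non-resonant case. For a real polynomial $P(x)=\sum_{k\ge1}b_kx^k$, adding $bb^\top$ to $F_2$ adds $BB^*$ to $\Phi_2$, where $B=H^2b$. As $K\to\infty$, $B$ tends to $B_\infty=\nu G_2P(\xi)$. For a small $\delta'>0$ we prescribe
\[
B_\infty(1/z_m)=\delta',\qquad B_\infty(z_m)=(\varphi_1-\varphi_2)(z_m)/\delta'\qquad(m\in\mathcal M_1).
\]
These conditions fix the values $t_j$ of $P$ at distinct nonzero real points $x_j$. The \emph{inner} points $\xi(1/z_m)$ carry values proportional to $\delta'$. The \emph{outer} points $\xi(z_m)$ lie outside $\mathbb D_3$, because $|\xi(z_m)|\ge(1+\eta/2)(1-10\varepsilon)$.

Let $\mathcal L_j$ be the Lagrange basis for these points, and take $P=\sum_jt_j(x/x_j)^{k_j}\mathcal L_j(x)$, with $k_j=1$ at the inner points. Choosing $\delta'$ small, and then $k_j$ large at the outer points, makes $\sup_{\mathbb D_3}|P|$ arbitrarily small. So we may assume $\|bb^\top\|_{\max}<\delta$ and $|B_\infty B_\infty^*|<\delta$ on $\mathbb A_2$.

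Now consider vectors $b$ supported on classes $1,\dots,\max\{\deg P,2|\mathcal M_1|\}$. The linear map $b\mapsto(B(z_m),B(1/z_m))_m$ converges, as $K\to\infty$, to a surjective map. An $o(1)$ change of $b$ therefore achieves $B(1/z_m)=\delta'$ and $B(z_m)=(\Phi_1-\Phi_2)(z_m)/\delta'$ exactly. Add the resulting $bb^\top$ to $F_2$.

In both the resonant and the non-resonant case, for large $K$ the difference $\Psi=\Phi_2-\Phi_1$ now satisfies
\begin{equation}\label{eq:resid}
|\Psi|\le3\delta\ \text{ on }\mathbb A_2,\qquad\Psi(z_m)=0\quad(m\in\mathcal M_1).
\end{equation}

\noindent\emph{Step 7: Removing the residual.}
In this step $C'$ may depend on $\rho,a,\theta$, but not on $\delta$ or $K$. Let $Q'$ be the block of $Q_1$ on classes $1,\dots,K$ and the far resonators. Let $n'$ be its dimension, $\chi'=\det(I-zQ')$, and $\Pi=\prod_{m\in\mathcal M_1}(1-\lambda_mz)$. Cramer's rule gives $H_0^1=\Pi\chi'/\chi$.

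By~\eqref{eq:iso}, $\chi\chi^*\Psi$ is a Laurent polynomial with exponents of modulus at most $n'+|\mathcal M_1|$. By~\eqref{eq:resid} and $\Psi=\Psi^*$, it is divisible by $\Pi\Pi^*$. Thus
\[
W:=1+\frac{2\Psi}{H_0^1H_0^{1*}}=\frac{Z}{\chi'\chi'^*},
\]
where $Z$ is a Laurent polynomial with exponents of modulus at most $n'$. On $\mathbb A_2$ we have $|W-1|\le12\delta$. For small $\delta$, Property~5 gives $W=ff^*$ with $|f-1|\le C'\delta$ on $\mathbb D_1$. Neither $f$ nor $\chi'$ vanishes on the unit disc. So the identity $f\chi'=Z/(f^*\chi'^*)$ extends $f\chi'$ to an entire function bounded by a multiple of $|z|^{n'}$ at infinity. It is therefore a polynomial of degree at most $n'$.

We next show that every coordinate $k$ of $Q'$ satisfies
\begin{equation}\label{eq:obs}
e_k^\top=e_1^\top\pi_k(Q')\quad\text{for a polynomial $\pi_k$ with }|\pi_k(w)|\le C'\text{ on }|w|=1/r_1 .
\end{equation}
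On the chain, take $\pi_0=0$, $\pi_1=1$ and $p_{k+1}\pi_{k+1}=(w-\theta)\pi_k-q\pi_{k-1}$. Since $1/r_1+\theta+q\le p$, induction gives $|\pi_k|\le1$ for $k<K$, and $|\pi_K|\le3$. For the far resonators, the row vectors $u_j=\sum_{m\in\mathcal M_2}\gamma_m\lambda_m^je_m^\top$ obey
\[
u_0=e_K^\top(Q'-v_2I)-qe_{K-1}^\top,\qquad u_{j+1}=u_jQ'-\Big(\sum_{m\in\mathcal M_2}\gamma_m^2\lambda_m^j\Big)e_K^\top .
\]
A Vandermonde inversion, independent of $K$, expresses each $e_m^\top$ through the $u_j$ with $j<|\mathcal M_2|$. This proves~\eqref{eq:obs}.

For a real vector $b=(b_0,b')$ supported on class $0$ and the classes of $Q'$, we have
\[
H^1b/H_0^1=b_0+\tilde pz\,e_1^\top(I-zQ')^{-1}b' .
\]
By~\eqref{eq:obs}, this linear function of $b$ is injective. By dimension, it is onto the space of real polynomials of degree at most $n'$ divided by $\chi'$. So some $b$ satisfies $H^1b=H_0^1f$. Comparing coefficients gives $b_0=f(0)$ and
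\[
\tilde p\,b_k=\frac1{2\pi{\rm i}}\oint_{|z|=r_1}\pi_k(1/z)\,(f(z)-1)\,\frac{dz}{z^2}.
\]
Hence $\|b-e_0\|_{\max}\le C'\delta$. Replace $F_1$ by
\[
F_1+\frac12\big(bb^\top-e_0e_0^\top\big)+\frac{b_0^2-1}{2\tilde p^2}\big(e_1e_1^\top-Q_1e_1e_1^\top Q_1^\top\big).
\]
The first correction adds $\frac12H_0^1H_0^{1*}(W-1)=\Psi$ to $\Phi_1$. The second adds nothing, because $H^1Q_1e_1=H_1^1/z$. Thus $\Phi_1=\Phi_2$ exactly.

It remains to check the hypotheses of Property~4. Since $(Q_1)_{01}=\tilde p$, the two corrections cancel at the entry $(0,0)$. Both matrices $F_i$ vanish on the other classes of size $1$. We have $F_2\succeq0$, and after the first correction $D+F_1\succeq D/2$. The second correction has entries at most $C'\delta$ and is supported on classes $0,1,2$, whose sizes do not depend on $K$. So $D+F_1\succeq0$ for small $\delta$.

Finally, for small $\delta$, \eqref{eq:size} gives $\|F_i\|_{\max}\le C\phi+C'\delta\le Ca\varepsilon/L$. This is at most $1/2$, and it is at most $C\kappa_\star$ by~\eqref{eq:params}. We have proved~\eqref{eq:goal}.
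\end{proof}

\section{Concluding Remarks}

For $a\le\rho/20$ and $\theta\in\{0\}\cup[a,\rho/2]$, Theorems~\ref{th:main} and~\ref{th:converse} show that the largest noise heterogeneity under which the observed graph can always be recovered lies between $\kappa_\star/241$ and $C\kappa_\star$. As $\rho\to1$, it has order $a\theta$ if every node has a self-loop, and order $a^2/\log(1/a)$ in general. Linear separation of lag-covariance features is therefore optimal, up to a constant, among all methods.

We have not optimized the constants, and our guarantees are asymptotic in the number of samples. The converse is a worst-case statement that uses very large latent networks, so a known bound on $N$ may allow more heterogeneity.

\end{document}
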